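# Releasing Directed Query Graphs with Pure Privacy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many uses of a search log come down to random walks on its graph of clicks and query reformulations. Korolova, Kenthapadi, Mishra and Ntoulas showed how to publish the frequent part of this graph with $(\epsilon,\delta)$-differential privacy. They remarked that the general mechanisms, which have $\delta=0$, would take exponential time.

We give a polynomial-time algorithm with $\delta=0$ that publishes a spectral approximation of any weighted directed graph on $n$ nodes. After a threshold $K=\mathrm{polylog}(n)/\epsilon$ is added to every degree, the one published graph approximates the random walks of all lengths, with an error that does not grow with the length. For a single step, $K=O(\log^2 n/\epsilon)$ suffices, and $\Omega(\log n/\epsilon)$ is necessary. Walks that pass through unpublished tail queries can be retained. The main tool is a way to round a semidefinite program with pure privacy, using a hidden random solution of its dual.

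**General Terms:** Algorithms, Security, Theory

## 1. INTRODUCTION

A search log defines a graph. Its nodes are queries and URLs, and its edges record clicks and reformulations. Ranking, query suggestion and keyword generation can be carried out by random walks on this graph [9, 15].

Korolova et al. [18] gave the first efficient and provably private way to publish part of the graph. They keep the queries whose noisy frequency passes a threshold, and attach noisy click counts to the search results of those queries. Their work leaves three difficulties.

First, the evidence of usefulness is experimental, and discarding rare queries can change a walk completely. Two URLs may be joined by a million different queries, each posed once.

Second, clicks can be published because the search engine supplies a short public list of candidate edges. No such list exists for reformulations, and adding noise to all $n^2$ pairs costs spectral error of order $\sqrt n$. Reformulations are also directed, so approximating the underlying undirected graph does not determine their walks.

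Third, the privacy guarantee has an additive term $\delta$. This is unavoidable when unknown strings are published and fake ones are forbidden. It need not be so for the edges: once the vocabulary is fixed, the mechanisms of [5, 21] apply with $\delta=0$. As [18] observes, however, they take exponential time. In polynomial time, even the cuts of an undirected graph were only recently released with nearly linear additive error, and that result has $\delta>0$ [11].

### 1.1 Contributions

**Utility:** We publish a graph that approximates the input in the singular value sense of [2], after a polylogarithmic threshold $K$ is added to each degree (Theorem 1). It preserves forward, backward and absorbing walks for all lengths and all seed sets at once (Theorem 3). For undirected inputs it preserves the Laplacian up to a factor $1\pm O(\alpha)$ and an additive term $O(\alpha K)I$.

**Privacy:** The algorithm has $\delta=0$ and runs in polynomial time on every input. Its basic step has a threshold within a factor $O(\log n)$ of optimal (Theorem 2 and Proposition 1).

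**The tail:** Rare queries cannot be named, but their effect can be kept. The true walk, observed only when it visits published nodes, has low sensitivity and can be released with the same guarantee (Theorem 4).

## 2. RELATED WORK

### 2.1 Private Graph Release

With $\delta=0$, all cuts can be released in polynomial time with additive error $O(n^{3/2}/\epsilon)$ [16]. Spectral bounds that grow polynomially with the maximum degree or with $n$ appear in [13, 19].

With $\delta>0$, Eliáš, Kapralov, Kulkarni and Lee [12] obtained cut error $\tilde O(\sqrt{mn/\epsilon})$ for total weight $m$. When a multiplicative error is also allowed, Aamand et al. [1] reached additive error $n^{5/4+o(1)}$. Fan et al. [13] improved this, and Eliáš et al. [11] reached $\tilde O(n)$. These results concern undirected graphs.

Chen, Sridharan and Steurer [8] study the obstacle to $\delta=0$. The exponential mechanism is efficient on a semidefinite relaxation, but it then pays for $n^2$ dimensions. They overcome this for structured inputs, including block models and graphs of low threshold rank, and their results hold even at constant degree. We need polylogarithmic degree but assume no structure.

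To our knowledge, no earlier polynomial-time algorithm with $\delta=0$ releases all cuts of an arbitrary graph within $\alpha m+\tilde O(n)$. Nor do we know of a private approximation of directed walks of the kind proved here, for any small $\delta$.

### 2.2 Techniques

Gaussian samples with a private covariance appear in [4]. Their combination with a log-determinant regularizer and private multiplicative weights [17] is due to [12], our closest technical predecessor. That work samples at the exact optimum, which gives $\delta>0$. We sample at a hidden random dual solution.

Absorbing a change of the input by shifting hidden vertex variables is the idea of the shifting framework [7, 14]. Our linear multiplicative update is from [6]. Peeling off expanders comes from [23]. It was used for singular value approximation in [2] and under privacy in [1]. Mixing with a uniform output to repair sampling error is also a known device [3].

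## 3. PRIVACY AND UTILITY DEFINITIONS

A directed graph on a public set of $n\ge2$ nodes is a matrix $A\in\mathbb R_{\ge0}^{n\times n}$. We write $\|\cdot\|_1$ for the sum of the absolute values of all entries, and $\|\cdot\|$ for the Euclidean or operator norm.

**Definition 1** ([10]). An algorithm $\mathcal M$ is *$\epsilon$-private* if
$$\Pr[\mathcal M(A)\in E]\le e^\epsilon\Pr[\mathcal M(A')\in E]$$
for all events $E$ whenever $\|A-A'\|_1\le1$.

Section 6.2 turns this into privacy for a whole user. We use two standard facts. Adding independent $\mathrm{Lap}(s/\epsilon)$ noise to the coordinates of a vector of $\ell_1$-sensitivity $s$ is $\epsilon$-private, and privacy parameters add under adaptive composition.

For $z=(x,y)\in\mathbb R^n\times\mathbb R^n$ and a threshold $K$, put
$$Q_A(z)=\sum_{u,v}A_{uv}(x_u-y_v)^2+K\|z\|^2 .$$

**Definition 2.** A graph $\tilde A$ is *$(\alpha,K)$-faithful* to $A$ if each of its in-degrees and out-degrees is within $\alpha K$ of the true one, and
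$$|x^\top(\tilde A-A)y'|\le\alpha\sqrt{Q_A(z)\,Q_A(z')}\quad\text{for all }z=(x,y),\ z'=(x',y'). \tag{1}$$

For $K=0$ this is singular value approximation [2], up to a constant in $\alpha$.

**Notation.** The *lift* of $A$ is the undirected bipartite graph $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ on $N=2n$ vertices, called sources and targets. A *pair* consists of one source and one target. For a lifted graph $B$, let $d_u(B)$ be the degree of $u$, let $B_F$ be the restriction to a set $F$ of pairs, and let
$$L_B(z)=\sum_{\{u,v\}}B_{uv}(z_u-z_v)^2 .$$
A positive vector $\mu$ also denotes its diagonal matrix. We put $\|z\|_\mu^2=\sum_u\mu_uz_u^2$ for vectors and $\|\Delta\|_\mu=\|\mu^{-1/2}\Delta\mu^{-1/2}\|$ for matrices.

Running times count real arithmetic operations and draws of standard one-dimensional random variables. We do not assume exact sampling from high-dimensional log-concave densities.

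## 4. ALGORITHM FOR RELEASING THE GRAPH

The algorithm has three layers.

1. **Probe** takes the difference between the private graph and a public estimate. It publishes vectors that expose this difference at every vertex where it matters.
2. **Measure** uses these vectors to correct the estimate, until the error is small compared with the degrees.
3. **Release-Graph** calls Measure on well-connected pieces. On such pieces, error that is small compared with the degrees is also small compared with $Q_A$.

---
**Algorithm 1** Probe$(C)$, for symmetric $C$ with zero diagonal and parameters $k,\tau$

1. Draw $p\in\mathbb R^N$ with density proportional to $\det(M)^k\exp(-\tau\sum_up_u)$, on the set where $M=\mathrm{diag}(p)-C$ is positive definite.
2. Draw $X\in\mathbb R^{N\times k}$ with independent columns of law $\mathcal N(0,(4\tau M)^{-1})$.
3. If every row has $\|X_u\|\le1$, output $X$. Otherwise return to Line 1.

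---
**Algorithm 2** Measure$(B,F,\beta,\epsilon)$, for $\beta\le1/4$ and a lifted graph $B$ supported on a public set $F$, with entries in $[0,b]$

1. With $c$ a large absolute constant, set
$$k=\lceil c\ln(N/\beta)\rceil,\quad \eta=\frac\beta{1000},\quad T=\Big\lceil\frac{1+\ln N}{\eta^2}\Big\rceil,\quad\tau=\frac\epsilon{80T},\quad\kappa=\frac{200k}{\tau\beta}.$$
2. Let $\mu_u=d_u(B)+\kappa+\mathrm{Lap}(4/\epsilon)$, clipped to $[\kappa/2,\,2\kappa+Nb]$. For every pair, let $m_{uv}=\min(\mu_u,\mu_v)$ and $R^1_{uv}=m_{uv}/N$.
3. For $i=1,\dots,T$, let $X=\mathrm{Probe}(B-R^i)$, and for every pair set
$$R^{i+1}_{uv}=\min\{m_{uv},\ R^i_{uv}(1+\eta\langle X_u,X_v\rangle)\}.$$
4. Let $\Omega$ be the set of lifted graphs whose entries are multiples of $\beta\kappa/(20N)$ in $[0,2\kappa+Nb]$. Round $\bar R=\frac1T\sum_{i\le T}R^i$ down to $\hat B\in\Omega$. With probability $N^{-9}$, replace $\hat B$ by a uniform element of $\Omega$.
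5. Among graphs $H$ supported on $F$ with entries in $[0,b]$, minimize the convex function
$$\theta(H)=\max\Big\{\|H-\hat B\|_\mu,\ \max_u|d_u(H)+\kappa-\mu_u|/\kappa\Big\}$$
to within $\beta/4$. Output $(\mu,H)$.

---
**Algorithm 3** Release-Graph$(A,\alpha,\epsilon)$

1. Set $J=\lceil2\log_2N\rceil+1$ and
$$\gamma=\frac1{2(100J)^2},\quad t=\Big\lceil\frac4\gamma\ln(100N^2)\Big\rceil,\quad\beta=\frac\alpha{200tJ},\quad\epsilon_0=\frac\epsilon{8J},\quad b=\frac{40\ln N}\epsilon.$$
All calls to Measure use $(\beta,\epsilon_0)$, and $\kappa$ is their common value.
2. **Split:** Let $A^0_{uv}=\max\{0,A_{uv}+\mathrm{Lap}(2/\epsilon)-b/2\}$. Let $B$ be the lift of $A-A^0$, with entries clipped to $[0,b]$. Let $F$ be the set of all pairs.
3. Repeat Lines 4–7 for $J$ levels.
4. Let $(\mu,H)$ be the output of Measure on $B_F$, and let $V_+=\{u:\mu_u\ge3\kappa\}$.
5. **Cluster:** Partition $V_+$ by sweep cuts of $H$, until each part $U$ satisfies $L_{H[U]}(g)\ge\gamma\|g\|_\mu^2$ for all $g\in\mathbb R^U$ with $\sum_u\mu_ug_u=0$.
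6. **Trim:** For each part $U$, let $D$ be diagonal with $D_{uu}=\max\{d_u(B_F[U]),d_u(H[U])\}$. On $U$, put
$$G=D-B_F[U],\qquad P=(\mu+G)^{-1}\mu,\qquad s=P^t\mathbf 1 .$$
The *core* of $U$ is $U'=\{u\in U:\mu_us_u+\mathrm{Lap}(4t/\epsilon_0)\ge\mu_u/2\}$.
7. Let $I$ be the pairs of $F$ inside a core, and $O$ the pairs of $F$ with an endpoint outside $V_+$. Run Measure on $B_I$ and on $B_O$, and keep the two output graphs. Delete $I\cup O$ from $F$.
8. Output $A^0$ plus the source-to-target block of the sum of the kept graphs.

---

We add three remarks.

(1) The vector $p$ is never published. It certifies $C\preceq\mathrm{diag}(p)$, and a change to one edge can be absorbed by shifting two of its coordinates.

(2) The estimate $H$ may put a few vertices in the wrong cluster. Trim finds them. The number $s_u$ is the survival probability of a walk on the true graph that is killed wherever $H$ overstates the degree into the cluster.

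(3) The output may contain edges that no user created. With $\delta=0$ this is unavoidable for any algorithm that ever outputs an edge.

## 5. PRIVACY AND UTILITY GUARANTEES

Throughout, $0<\epsilon\le1$ and $0<\alpha\le1/4$.

**THEOREM 1.** *Release-Graph is $\epsilon$-private and runs in time $\mathrm{poly}(n,1/\alpha,1/\epsilon)$. For every $A$, with probability at least $1-1/n$, it outputs a nonnegative graph that is $(\alpha,K)$-faithful to $A$, where*
$$K=O\big(\log^{15}(n/\alpha)/(\alpha^3\epsilon)\big).$$

Taking $y=x'=0$ in (1) gives a guarantee for one step of the walk. That guarantee needs a much smaller threshold.

**THEOREM 2.** *There is an $\epsilon$-private algorithm, running in time $\mathrm{poly}(n,1/\alpha,1/\epsilon)$, whose nonnegative output satisfies*
$$\big\|(D_{\rm out}+KI)^{-1/2}(\tilde A-A)(D_{\rm in}+KI)^{-1/2}\big\|\le\alpha \tag{2}$$
*with probability at least $1-1/n$. Here $K=O(\log^2(n/\alpha)/(\alpha^3\epsilon))$, and $D_{\rm out},D_{\rm in}$ are the degree matrices of $A$.*

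### 5.1 Proof Overview

The theorems rest on six lemmas.

**Lemma 1.** If $\|C-C'\|_1\le2$, the output densities of Probe$(C)$ and Probe$(C')$ are everywhere within a factor $e^{20\tau}$.

**Lemma 2.** For every $C$, with probability $1-6Ne^{-\Omega(k)}$, the first trial of Probe is accepted and satisfies
$$p_u\le32\sum_vC_{uv}\langle X_u,X_v\rangle+8k/\tau\quad\text{for all }u. \tag{3}$$

**Lemma 3.** Measure has an $\epsilon$-private implementation that runs in time $\mathrm{poly}(N,b,1/\beta,1/\epsilon)$. With probability at least $1-N^{-8}$, it satisfies, for all $u$,
$$|\mu_u-d_u(B)-\kappa|\le\beta\kappa,\qquad|d_u(H)-d_u(B)|\le\beta\kappa,\qquad\|H-B\|_\mu\le\beta. \tag{4}$$

**Lemma 4.** Trim is $\epsilon_0$-private.

Call a run of Release-Graph *good* if every call to Measure satisfies (4), and every Laplace variable in Split and Trim has absolute value at most $10\ln N$ times its scale.

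**Lemma 5.** In a good run, every core $U'$ of a part $U$ satisfies
$$\sum_{u\in U'}\mu_u(z_u-\bar z)^2\le50t\,L_{B_F[U]}(z)\quad\text{for all }z, \tag{5}$$
where $\bar z$ is the $\mu$-weighted mean of $z$ on $U'$. Moreover, $F$ is empty after $J$ levels.

**Lemma 6.** In a good run, let $E$ be the source-to-target block of the total error of the two graphs kept at one level. With $q(z)=L_B(z)+\kappa\|z\|^2$,
$$|x^\top Ey'|\le150t\beta\sqrt{q(z)q(z')}\quad\text{for all }z=(x,y),\ z'=(x',y').$$

**Proof of Theorem 1.** Split is $\epsilon/2$-private. Given $A^0$ and $F$, clipping and restriction do not increase the distance between two inputs. Each level makes four $\epsilon_0$-private calls, so the total is $\epsilon/2+4J\epsilon_0=\epsilon$. The running time follows from Lemma 3 and the description of Cluster in Section 5.4.

By a union bound, the run is good with probability at least $1-1/n$. In a good run $0\le A-A^0\le b$, so the clipping in Split has no effect. Since $A^0\ge0$, we have $q\le Q_A$ for $K=\kappa$.

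By Lemma 5, the sets $I$ and $O$ of all levels partition the pairs. Summing Lemma 6 over the levels gives (1), because $150tJ\beta\le\alpha$. By (4), each degree has total error at most $2J\beta\kappa\le\alpha K$.

Finally, let $\ell=\ln(N/\alpha)$. Then $J=O(\ell)$, $t=O(\ell^3)$ and $1/\beta=O(\ell^4/\alpha)$. Hence
$$\kappa=O\big(\ell^2/(\beta^3\epsilon_0)\big)=O\big(\ell^{15}/(\alpha^3\epsilon)\big).\qquad\square$$

**Proof of Theorem 2.** Run Split, and then Measure once on all pairs with parameters $(\alpha,\epsilon/2)$. Output $A^0$ plus the source-to-target block of $H$. As above, $B$ is the lift of $A-A^0$ with high probability. By (4), $\mu_u\le d_u(B)+2\kappa$, so (2) holds with $K=2\kappa$. $\square$

### 5.2 Privacy and Utility of Probe

**Proof of Lemma 1.** The Gaussian density contributes a factor $\det(M)^{k/2}$. So on the set of matrices $X$ with rows of norm at most one, the output density is proportional to
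$$\Phi_C(X)=\int_{M\succ0}\det(M)^{3k/2}\exp\Big(-\tau\sum_up_u-2\tau\operatorname{tr}(X^\top MX)\Big)\,dp .$$
The integral is finite, because $p_u=M_{uu}>0$ and $\det M\le\prod_up_u$.

Let $\Delta=C'-C$ and $r_u=\sum_v|\Delta_{uv}|$, so that $\sum_ur_u\le2$. The matrix $S=\mathrm{diag}(r)-\Delta$ is diagonally dominant, hence positive semidefinite. The translation $p'=p+r$ gives
$$\mathrm{diag}(p')-C'=M+S .$$
It therefore maps the domain of integration for $C$ into the domain for $C'$, and it does not decrease the determinant. It increases $\sum_up_u$ by at most $2$. Since $|\langle X_u,X_v\rangle|\le1$, it increases the trace by at most $\|S\|_1\le4$.

Thus $\Phi_{C'}(X)\ge e^{-10\tau}\Phi_C(X)$. The same holds with $C$ and $C'$ exchanged. Normalizing costs another factor $e^{10\tau}$. $\square$

**Proof of Lemma 2.** Fix $u$, and let $\sigma_u=1/(M^{-1})_{uu}$. This is the Schur complement at $u$. It equals $p_u$ minus a function of the other coordinates of $p$, and
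$$\det M=\sigma_u\det M_{-u},$$
where $M_{-u}$ omits row and column $u$. Also, $M\succ0$ exactly when $M_{-u}\succ0$ and $\sigma_u>0$.

Given the other coordinates, $\sigma_u$ therefore has density proportional to $\sigma^ke^{-\tau\sigma}$ on $(0,\infty)$. So $\tau\sigma_u$ has law $\mathrm{Gamma}(k+1,1)$, **whatever the matrix $C$ is**.

Given $p$, the columns of $MX$ have law $\mathcal N(0,M/(4\tau))$. Hence each of
$$4\tau\sigma_u\|X_u\|^2\qquad\text{and}\qquad4\tau\|(MX)_u\|^2/p_u$$
has law $\chi^2_k$. By Chernoff bounds, these two variables and $\tau\sigma_u$ lie in $[k/2,2k]$ for all $u$, with the stated probability. In that case
$$\tfrac1{16}\le\|X_u\|^2\le1,\qquad\|(MX)_u\|^2/p_u\le k/(2\tau).$$
In particular, the trial is accepted. Since $(CX)_u=p_uX_u-(MX)_u$,
$$\langle X_u,(CX)_u\rangle\ \ge\ \frac{p_u\|X_u\|^2}2-\frac{\|(MX)_u\|^2}{2p_u}\ \ge\ \frac{p_u}{32}-\frac k{4\tau}.$$
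This is (3). $\square$

### 5.3 Privacy and Utility of Measure

We use the following consequence of the sampling results of Lovász and Vempala [20].

**Fact 1.** Let $f$ be a log-concave function on $\mathbb R^N$, given by an evaluation oracle. Suppose that $f$ is supported within distance $\rho$ of a known point, and that $f\ge e^{-\rho}\sup f$ on the unit ball around that point. Then $f/\int f$ can be sampled to total variation error $\nu$ in time $\mathrm{poly}(N,\rho,\log(1/\nu))$.

**Proof of Lemma 3.**

*Accuracy with exact sampling.* Except with probability $2N^{-9}$, the noise in Line 2 is at most $40\ln N/\epsilon\le\beta\kappa/4$ at every vertex, and (3) holds in every round. Assume this. Then $d_u(B)\le\mu_u$, so $B_{uv}\le m_{uv}$.

We keep a separate potential for each vertex $u$:
$$\Psi_u^i=\sum_v\Big(B_{uv}\ln\frac{B_{uv}}{R^i_{uv}}-B_{uv}+R^i_{uv}\Big)\ge0 ,$$
where $v$ ranges over the opposite side. Initially $\Psi_u^1\le\mu_u(1+\ln N)$.

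Write $g_{uv}^i=\langle X_u,X_v\rangle\in[-1,1]$ for the inner products in round $i$. Each term of $\Psi_u$ is increasing in $R_{uv}$ when $R_{uv}\ge B_{uv}$, so the cap $m_{uv}$ can only lower the potential. Using $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, we get
$$\Psi_u^{i+1}-\Psi_u^i\le-\eta\sum_v(B-R^i)_{uv}\,g^i_{uv}+\eta^2\mu_u .$$
Summing over the rounds gives
$$\frac1T\sum_i\sum_v(B-R^i)_{uv}\,g^i_{uv}\le2\eta\mu_u .$$

Let $\bar p$ be the average of the $T$ hidden vectors. By (3) and $\mu_u\ge\kappa/2$,
$$\bar p_u\le64\eta\mu_u+8k/\tau\le0.15\,\beta\mu_u .$$
In each round $B-R^i\preceq\mathrm{diag}(p)$. Averaging gives $B-\bar R\preceq0.15\beta\mu$. Both graphs are bipartite, so changing the sign of the target coordinates gives $\bar R-B\preceq0.15\beta\mu$ as well.

Rounding has operator norm at most $\beta\kappa/20$, which adds at most $0.1\beta$ to the $\mu$-norm. So if $\hat B$ is not replaced, then $\theta(B)\le\beta/4$ and $\theta(H)\le\beta/2$. The triangle inequality gives (4).

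*Implementation.* The unnormalized density $f$ in Line 1 of Probe is log-concave. In every execution, $\|C\|\le\rho_0:=N(2\kappa+Nb)$. On the unit ball around $(\rho_0+2)\mathbf 1$ we have $M\succeq I$, and so $f\ge e^{-\tau N(\rho_0+3)}$. Everywhere on its domain,
$$f(p)\le\prod_up_u^ke^{-\tau p_u}\le(2k/\tau)^{kN}e^{-\tau\sum_up_u/2}.$$
Thus all but a fraction $\nu'$ of the mass lies in a ball whose radius is polynomial in the parameters and in $\log(1/\nu')$. Fact 1 applies to the restriction of $f$ to this ball.

By Lemma 2, each exact trial is accepted with probability at least $1/2$, for every $C$. We may therefore stop Probe after $O(\log(T/\nu))$ trials, and output $X=0$ if none was accepted. In this way, for every $B$ and $\mu$, the rounded graph in Line 4 is sampled in polynomial time to total variation error
$$\nu=\epsilon N^{-9}/(16|\Omega|).$$
Here we used that $\log|\Omega|$ is polynomial. Line 5 minimizes a convex Lipschitz function over a box, which also takes polynomial time. The total failure probability is at most $4N^{-9}\le N^{-8}$.

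*Privacy.* Neighboring inputs have lifts at distance at most $2$. So Line 2 is $\epsilon/2$-private. Given $\mu$, Lemma 1 shows that Lines 3–4 with exact sampling are private with parameter $20\tau T=\epsilon/4$.

After the uniform replacement, each element of $\Omega$ has probability at least $N^{-9}/|\Omega|$. Inexact sampling therefore changes each probability by a factor in $[1-\epsilon/16,\,1+\epsilon/16]$. This costs at most $\epsilon/4$. Line 5 is post-processing. $\square$

### 5.4 Clustering and Trimming

For every input, $\mu+G$ is strictly diagonally dominant with non-positive off-diagonal entries, and $G\mathbf 1\ge0$. Hence $P\ge0$ entrywise and $P\mathbf 1\le\mathbf 1$. Also $\mu P=P^\top\mu$.

**Proof of Lemma 4.** Regard $G$ and $P$ as block diagonal over the parts. Let $G',P'$ come from a neighboring input with the same earlier outputs. Then $\|G-G'\|_1\le4$. The resolvent identity gives $\mu(P-P')=P^\top(G'-G)P'$, and hence
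$$\mu(P^t-P'^{\,t})\mathbf 1=\sum_{i=0}^{t-1}(P^\top)^{i+1}(G'-G)P'^{\,t-i}\mathbf 1 .$$
On vectors, $P'$ does not increase the $\ell_\infty$ norm and $P^\top$ does not increase the $\ell_1$ norm. So $(\mu_us_u)_u$ has $\ell_1$-sensitivity at most $4t$. $\square$

Cluster uses Cheeger's inequality [22], with self-loops added to bring the degrees up to $\mu$.

**Fact 2.** Let $H$ be a graph on $U$ with degrees at most $\mu$. Suppose that $\sum_u\mu_ug_u=0$ and $L_H(g)<\gamma\|g\|_\mu^2$. Then a sweep cut of $g$ gives a set $S$ with $0<\mu(S)\le\mu(U)/2$ and
$$H(S,U\setminus S)\le\sqrt{2\gamma}\,\mu(S).$$

A positive semidefiniteness test either certifies a part or supplies such a $g$. In the second case we split the part along its best sweep cut. There are fewer than $N$ splits in any execution.

**Proof of Lemma 5.** Fix a level. By (4), the degrees of both $B_F$ and $H$ are at most $\mu$. For $u\in V_+$ we have $d_u(B_F)\ge\mu_u/2$. Since $b\le\kappa$, we also have $\mu(V_+)\le N^2\mu_u$. The noise in Trim has absolute value at most $\mu_u/4$. So $s_u\ge1/4$ on each core, and $s_u\le3/4$ on the rest of $V_+$.

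*The cores are large.* Fix a part $U$, and let $0\le\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\mu^{-1/2}G\mu^{-1/2}$. The eigenvalues of $P$ are $(1+\lambda_i)^{-1}$. Since $1-(1+\lambda)^{-t}\le t\lambda$,
$$\sum_{u\in U}\mu_u(1-s_u)\le t\,\mathbf 1^\top G\mathbf 1=t\,\mathbf 1_S^\top(H-B_F)\mathbf 1_U\le t\beta\mu(U),$$
where $S$ is the set of vertices whose degree is larger in $H[U]$ than in $B_F[U]$. As $t\beta\le1/200$,
$$\mu(U\setminus U')\le\mu(U)/50. \tag{6}$$

*The walk mixes on the core.* Inequality (5) is trivial if $|U|=1$, so assume $|U|\ge2$. As quadratic forms, $G\succeq L_{H[U]}-\beta\mu$. Hence $\lambda_2\ge\gamma-\beta\ge\gamma/2$.

Expand $P^t$ in a $\mu$-orthonormal eigenbasis $\psi_1,\psi_2,\dots$, and put $\varphi=(1+\lambda_1)^{-t/2}\psi_1$. Since $\sum_i\psi_i(u)^2=1/\mu_u$, the choice of $t$ gives
$$\Big|\frac{P^t(u,v)}{\mu_v}-\varphi_u\varphi_v\Big|\le\frac{(1+\gamma/2)^{-t}}{\sqrt{\mu_u\mu_v}}\le\frac1{100\mu(U)}. \tag{7}$$

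Let $a=\sum_v\mu_v\varphi_v$. By Cauchy–Schwarz, $a^2\le\mu(U)$. Multiplying (7) by $\mu_v$ and summing gives $|s_u-a\varphi_u|\le0.01$. So $a\varphi_u\ge0.24$ on the core, and $\varphi_u\varphi_v\ge0.24^2/\mu(U)$ for $u,v\in U'$. By (7) again,
$$P^t(u,v)\ge\frac{\mu_v}{25\mu(U)}\quad\text{for }u,v\in U'. \tag{8}$$

Let $P_0=(\mu+L)^{-1}\mu$, where $L$ is the Laplacian matrix of $B_F[U]$. This kernel is stochastic and reversible with respect to $\mu$. The matrix $G-L$ is nonnegative and diagonal, so
$$P_0-P=(\mu+L)^{-1}(G-L)P\ge0$$
entrywise. Using (8),
$$\begin{aligned}t\,z^\top Lz&\ge z^\top\mu(I-P_0^t)z=\tfrac12\sum_{u,v}\mu_uP_0^t(u,v)(z_u-z_v)^2\\&\ge\frac{\mu(U')}{25\mu(U)}\sum_{u\in U'}\mu_u(z_u-\bar z)^2 .\end{aligned}$$
Together with (6), this proves (5).

*The remaining weight halves.* During Cluster, each vertex is on the smaller side of a cut at most $\log_2N^2\le J$ times. By Fact 2, the $H$-weight between different parts is at most
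$$\sqrt{2\gamma}\,J\mu(V_+)=\mu(V_+)/100 .$$
Applying (4) to the indicator of $V_+$ and to the indicators of the parts shows that the true weight between parts is larger by at most $\beta\mu(V_+)$.

A pair that stays in $F$ either joins different parts or has an endpoint in some $U\setminus U'$. By (6), the remaining weight is at most $0.035\,\mu(V_+)$. Since $\mu(V_+)\le2\sum_ud_u(B_F)$, the sum of the degrees at least halves.

This sum starts below $N^2\kappa$, so it is at most $\kappa$ at the start of level $J$. At that level $V_+$ is empty and $O=F$. $\square$

### 5.5 The Error of One Level

**Proof of Lemma 6.** For either of the two kept graphs, let $e(z,z')$ be its contribution to $x^\top Ey'$. Let $\mu'$ be the weights returned by the same call to Measure. By (4),
$$|e(z,z')|\le\beta\|z\|_{\mu'}\|z'\|_{\mu'}. \tag{9}$$

*Case 1: the set $O$.* Every pair $\{u,v\}$ in $O$ has an endpoint, say $u$, with $d_u(B_F)\le3\kappa$. Sum the inequality
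$$z_u^2+z_v^2\le3z_u^2+2(z_u-z_v)^2$$
over $O$ with weights $B_{uv}$. Since $\mu'\le d(B_O)+2\kappa$, this gives
$$\|z\|_{\mu'}^2\le2L_B(z)+11\kappa\|z\|^2\le11q(z).$$
So $|e(z,z')|\le11\beta\sqrt{q(z)q(z')}$.

*Case 2: the set $I$.* Here the error is block diagonal over the cores, and we may ignore all other coordinates. Write $z=\bar z+g$, where $\bar z$ equals the $\mu$-weighted mean of $z$ on each core. Decompose $z'$ in the same way.

On the cores, $\mu'\le2\mu$ and $\mu\ge3\kappa$. Summing (5) over the parts gives
$$\|g\|_{\mu'}^2\le100t\,q(z),\qquad\kappa\|g\|^2\le17t\,q(z),\qquad\kappa\|\bar z\|^2\le34t\,q(z).$$
The last bound uses $\kappa\|\bar z\|^2\le2\kappa\|z\|^2+34tL_B(z)$. Now
$$e(z,z')=e(g,g')+e(\bar z,z')+e(g,\bar z').$$
We bound the first term by (9). For the other two, note that the row sums and column sums of the error are at most $\beta\kappa$ in absolute value, by (4). The vectors $\bar z$ and $\bar z'$ are constant on each core, on its sources and targets alike. Therefore
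$$|e(\bar z,z')|\le\beta\kappa\|\bar z\|\|z'\|,\qquad|e(g,\bar z')|\le\beta\kappa\|g\|\|\bar z'\| .$$
The three terms total at most $(100+6+25)t\beta\sqrt{q(z)q(z')}$. Adding Case 1 proves the lemma. $\square$

### 5.6 A Threshold Is Necessary

The following is the standard packing argument.

**Proposition 1.** If an $\epsilon$-private algorithm achieves (2) with probability at least $1/2$ on every input, then $\lceil5\alpha K\rceil\ge\ln(n/2)/\epsilon$.

**Proof.** Let $A^{(i)}$ consist of the single edge $(1,i)$, with weight $w=5\alpha K$. Under (2), every entry has error at most $\alpha(w+K)<w/2$. So $i$ is the unique maximizer in the first row of the output.

By group privacy, this event has probability at least $\frac12e^{-\epsilon\lceil w\rceil}$ on the empty graph. The $n$ events are disjoint, and the bound follows. $\square$

## 6. APPLICATIONS TO SEARCH LOGS

### 6.1 Random Walks and Keyword Generation

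Let $\Lambda$ be any diagonal matrix with
$$\Lambda_{uu}\ge\max(d_u^{\rm in},d_u^{\rm out})+K .$$
Such a matrix can be computed from the release, by adding $2K$ to the larger published degree. The walk $\Lambda^{-1}A$ moves from $u$ to $v$ with probability $A_{uv}/\Lambda_{uu}$, and stops with the remaining probability. When in-degrees equal out-degrees, this choice of $\Lambda$ gives the ordinary random walk, stopped at $u$ with probability $O(K/(d_u+K))$.

Put $W=\Lambda^{-1/2}A\Lambda^{-1/2}$ and $\tilde W=\Lambda^{-1/2}\tilde A\Lambda^{-1/2}$. Part (a) below adapts the product property of [2].

**THEOREM 3.** *Let $\tilde A$ be $(\alpha,K)$-faithful to $A$.*

*(a) Let $\Pi=Z_0W_1Z_1\cdots W_rZ_r$, where each $W_i$ is $W$ or $W^\top$ and each $\|Z_i\|\le1$. Let $\tilde\Pi$ be the same product with $\tilde W$ in place of $W$. Then $\|\tilde\Pi-\Pi\|\le2\alpha$. In particular, $\|\tilde W^r-W^r\|\le2\alpha$ for every $r$.*

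*(b) Fix any seed set and any values on it. Extend these values to $h$ by requiring $h=\Lambda^{-1}Ah$ outside the seed set, and define $\tilde h$ from $\tilde A$ in the same way. With $\mathcal E(g)=g^\top(\Lambda-A)g$,*
$$\mathcal E(\tilde h-h)\le16\alpha^2\mathcal E(h).$$

*(c) If $A$ is symmetric with Laplacian $L$, then the Laplacian $\tilde L$ of $(\tilde A+\tilde A^\top)/2$ satisfies*
$$(1-2\alpha)L-3\alpha KI\preceq\tilde L\preceq(1+2\alpha)L+3\alpha KI .$$

The functions in (b) are absorbing-walk scores, of the kind used for keyword generation in [15]. Part (c) preserves every cut $S$ up to a factor $1\pm2\alpha$ and an additive error $3\alpha K\min(|S|,n-|S|)$.

**Proof.** Let
$$\mathcal S(x,y)=x^\top\Lambda x+y^\top\Lambda y-2x^\top Ay,$$
and define $\tilde{\mathcal S}$ from $\tilde A$. Then $\mathcal S\ge Q_A$. By (1), $\tilde{\mathcal S}\ge(1-2\alpha)\mathcal S\ge\mathcal S/2$. In particular, both $W$ and $\tilde W$ have norm at most one.

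(a) Rescale the coordinates by $\Lambda^{1/2}$. The minimum of $\mathcal S$ over $y$ is $\|x\|^2-\|W^\top x\|^2$, and its minimum over $x$ is $\|y\|^2-\|Wy\|^2$. Minimizing over the free variables in (1) gives, for either choice of $W_i$,
$$|f^\top(\tilde W_i-W_i)g|\le\sqrt2\,\alpha\sqrt{\|f\|^2-\|W_i^\top f\|^2}\,\sqrt{\|g\|^2-\|\tilde W_ig\|^2}.$$
For unit vectors $f,g$, write
$$f^\top(\tilde\Pi-\Pi)g=\sum_if_i^\top(\tilde W_i-W_i)g_i,$$
where $f_i=(Z_0W_1\cdots Z_{i-1})^\top f$ and $g_i=Z_i\tilde W_{i+1}\cdots Z_rg$. We have $\|f_{i+1}\|\le\|W_i^\top f_i\|$ and $\|g_{i-1}\|\le\|\tilde W_ig_i\|$. After Cauchy–Schwarz, both sums telescope to at most one.

(b) Both extensions exist and are unique, because $\Lambda-A$ and $\Lambda-\tilde A$ have positive definite symmetric parts. The vector $g=\tilde h-h$ vanishes on the seeds. Since $\mathcal S(g,g)=2\mathcal E(g)$,
$$\tfrac12\mathcal E(g)\le g^\top(\Lambda-\tilde A)g=g^\top(\tilde A-A)h\le2\alpha\sqrt{\mathcal E(g)\mathcal E(h)}.$$

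(c) Apply (1) with $z=z'=(x,x)$, for which $Q_A(z)=2x^\top Lx+2K\|x\|^2$. The degrees add an error of at most $\alpha K\|x\|^2$. $\square$

### 6.2 Walks Through the Tail

As in [18], keep the first $d$ queries and the first $d_c$ clicks of each user. Join the user's queries, in order, into a closed directed walk through a common start node. Record each click as two opposite edges between its query and its URL. Each user then contributes weight at most $\omega=d+1+2d_c$. The resulting graph $\Gamma$ is *balanced*: every node $u$ has the same in-degree and out-degree $d_u$.

Let $V$ be a public vocabulary of $n$ nodes. For $u,v\in V$, define
$$A^V_{uv}=d_u\cdot\Pr[\text{the walk on }\Gamma\text{ from }u\text{ next visits }V\text{ at }v].$$
This matrix accounts exactly for every route through the tail. It can be computed by solving a linear system.

**THEOREM 4.** *Adding or removing a user changes $A^V$ by at most $2\omega$ in $\|\cdot\|_1$. Hence Release-Graph$(A^V,\alpha,\epsilon/(2\omega))$ is $(\epsilon,0)$-differentially private for whole users. With probability at least $1-1/n$, its output is $(\alpha,K)$-faithful to $A^V$, where*
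$$K=O\big(\omega\log^{15}(n/\alpha)/(\alpha^3\epsilon)\big).$$

The threshold does not depend on the number of users or on the size of the tail.

**Proof.** An *excursion* is a directed walk $u\to w_1\to\cdots\to w_r\to v$, with $r\ge0$, whose ends lie in $V$ and whose interior nodes do not. Its weight is the product of its edge weights divided by $\prod_id_{w_i}$. Then $A^V_{uv}$ is the total weight of the excursions from $u$ to $v$. In a finite balanced graph, the walk returns to its starting node almost surely. So all excursions together have weight $d(V)=\sum_{u\in V}d_u$.

We claim that the excursions using a given edge have total weight at most the weight of that edge. This is immediate for an edge leaving a node of $V$. For $w\notin V$, let $\pi(w)$ be the total weight of the initial segments of excursions that end at $w$. It is the least nonnegative solution of
$$\pi(w)=\sum_{u\in V}\Gamma_{uw}+\sum_{w'\notin V}\pi(w')\,\Gamma_{w'w}/d_{w'} .$$
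By balance, the degrees also solve this system. Hence $\pi(w)\le d_w$, which proves the claim for edges leaving $w$.

Now add a user, and treat that user's edges as new parallel edges. By the claim, the excursions that use a new edge have weight at most $\omega$. Every old excursion keeps or loses weight, because the degrees only grow. The total weight does not decrease, so the old excursions lose at most $\omega$ in all. Thus $A^V$ changes by at most $2\omega$. Group privacy and Theorem 1 complete the proof. $\square$

If no vocabulary is given, one can be chosen by Select-Queries of [18], together with the start node and the public search results of the chosen queries. Then every published query is real. The combined algorithm inherits the $\delta$ of the selection step, and the release of the graph adds nothing to it.

## 7. DISCUSSION

The result is asymptotic. Our constants and the exponent $15$ are far from practical, and we report no experiments. The guarantees for walks are in degree-weighted Euclidean and energy norms, so they do not promise an accurate score for each individual query. For constant $\alpha$, the optimal polynomial-time threshold in Theorem 2 lies between $\log n/\epsilon$ and $\log^2n/\epsilon$, up to constants. We do not know its exact order.
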